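# Mutual information of a nonlinear communication channel at large SNR and large dispersion beyond the first nonlinear correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the channel described by the nonlinear Schrödinger equation with additive Gaussian noise and a Gaussian input with a flat band-limited spectrum. In the leading order in 1/SNR and at large dispersion $\tilde\beta$, we prove that the nonlinearity $\tilde\gamma$ reduces the mutual information per symbol by $(1+o(1))\frac{4\pi}{3}\frac{\tilde\gamma^2}{\tilde\beta}\log\frac{\tilde\beta}{1+\tilde\gamma^2}$. This holds for $\tilde\beta^{-1}\le\tilde\gamma\le\tilde\beta^{1/2-\kappa}$ with any fixed $\kappa\in(0,1/2)$. The frame must exceed the channel memory and be at most polynomially long in $\tilde\beta$. The band of the noise and of the receiver may be up to $\tilde\beta^\kappa$ times wider than the signal band. Thus Shannon's rate survives almost up to the kinetic length of wave turbulence, but no correction quadratic in $\tilde\gamma$ describes the loss throughout this region.

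## I. Introduction

A field that evolves in a noisy medium gradually forgets its initial state. What the output $Y$ retains of the input $X$ is measured by the mutual information $I=H[Y]-H[Y|X]$. For a linear channel with $M$ complex degrees of freedom and white Gaussian noise, its maximum is $M\log(1+\mathrm{SNR})$ [1].

In an optical fiber the Kerr effect mixes the signal with the noise. Shannon's expression remains an upper bound for the split-step model when all modes are counted [2]. The mutual information itself has been calculated at zero dispersion [3], at small dispersion [4], and in the lowest orders in the nonlinearity [5–7]. For a Gaussian input with a flat spectrum, Terekhov, Reznichenko and Turitsyn [6] obtained

$$
\frac IM=\log\mathrm{SNR}-\frac{\tilde\gamma^2}{3}g(\tilde\beta)+O(\tilde\gamma^4),\qquad g(\tilde\beta)\sim\frac{16\pi\log\tilde\beta}{\tilde\beta},\tag{1}
$$

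where $\tilde\gamma$ and $\tilde\beta$ are the dimensionless nonlinearity and dispersion. They suggested that the true parameter of the series is $\tilde\gamma^2\log\tilde\beta/\tilde\beta$, and they estimated the next term by its square. A similar conclusion is drawn from the second order in Ref. [7].

If this were so, the first correction would remain accurate almost up to $\tilde\gamma\sim\tilde\beta^{1/2}$. That scale is the kinetic time of wave turbulence. In three and more dimensions it was reached by Deng and Hani [8]. For the one-dimensional equation, the best result known to us is that of Vassilev [9]. It corresponds to $\tilde\gamma\le\tilde\beta^{1/5-\kappa}$ and requires a smooth spectrum, whereas the spectrum in Ref. [6] is discontinuous.

In this work we find the loss of mutual information for that spectrum up to $\tilde\gamma\le\tilde\beta^{1/2-\kappa}$, under the conditions (5) below. The loss tends to zero in this whole region, as the suggestion of Ref. [6] predicts. However, the estimate of the next term is false. For $\tilde\gamma=\tilde\beta^a$ with $0<a<1/2$, the higher orders cancel the fraction $2a$ of the first correction.

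The main step is a polylogarithmic bound for every term of the expansion of the field in $\tilde\gamma/\tilde\beta^{1/2}$. We use time-ordered diagrams and Wick polynomials, as in Refs. [10, 11], and a normal form transformation. The band edges are treated by a dimension count on the diagram. Splitting vertices to compute a rank is an idea familiar from the circuit formula of Cohn and Lempel [12].

Section II gives the model and the theorem. In Section III we control the perturbative expansion, and in Section IV we calculate the loss. The diagram estimates and the limit of small noise are proved in the Supplementary Materials.

## II. Channel model and the mutual information at small noise power

The signal obeys

$$
\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta
$$

on a fiber of length $L$ and a periodic frame of duration $T$. As in the action of Ref. [6], we keep the $M'=TW'/2\pi$ Fourier modes of the noise band $W'$, and the receiver observes all of them. The input occupies the central $M=TW/2\pi$ modes. We take $M$ and $M'$ odd and put

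$$
\tilde\gamma=\gamma LP_{ave},\quad \tilde\beta=|\beta|LW^2,\quad b=\tilde\beta^{1/2},\quad b'=\frac{bW'}{W},\quad h=\frac bM,\quad \varepsilon=\frac{\tilde\gamma}{b}.
$$

We measure $z$ in units of $L$ and frequency in units of $(|\beta|L)^{-1/2}$. The modes are then $k\in h\mathbb Z$ with $|k|<b'/2$. The inputs $X_k$ are independent circular Gaussian variables of variance $n_k$, where $n_k=1$ for $|k|<b/2$ and $n_k=0$ otherwise.

After removing the linear evolution and a constant phase rotation, we have

$$
dx=\varepsilon\,\mathcal N(z,x)\,dz+\mathrm{SNR}^{-1/2}dB,\qquad x(0)=X,\quad Y=x(1),\tag{2}
$$

$$
\mathcal N_k(z,x)=ih\sum_{u,w}e^{-2iuwz}x_{k+u}x_{k+w}\bar x_{k+u+w}-2ibx_k .
$$

Here $B$ is a standard complex Brownian motion, and all frequencies lie in the noise band. The opposite sign of $\beta$ amounts to changing the sign of $\varepsilon$, which affects none of the estimates.

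We regard $\mathcal H=\mathbb C^{M'}$ as a real Euclidean space, with $J$ denoting multiplication by $i$. It splits into the signal modes $\mathcal H_1$ and the remaining modes $\mathcal H_2$. Let $\Phi(z,X)$ be the noiseless solution. The flow is Hamiltonian and conserves $|x|$, so its Jacobian matrix $S(z)=\nabla\Phi(z,X)$ on $\mathcal H$ is symplectic. Define

$$
G=\int_0^1S^TS\,dz,\qquad D=\frac1{2M}\,\mathbb E\,[\log\det G-\log\det G_2],\tag{3}
$$

where $G_2$ is the compression of $G$ to $\mathcal H_2$. With all other parameters fixed,

$$
\lim_{\mathrm{SNR}\to\infty}\Big(\frac IM-\log\mathrm{SNR}\Big)=-D.\tag{4}
$$

This is the general large-SNR formula of Ref. [6], before the fields outside the signal band are dropped. We prove it in Supplement II.

**Theorem.** *Fix $\kappa\in(0,1/2)$ and $p\ge1$. Let $\tilde\beta\to\infty$ with*

$$
\tilde\beta^{-1}\le\tilde\gamma\le\tilde\beta^{1/2-\kappa},\qquad 1\le\frac{W'}W\le\tilde\beta^{\kappa},\qquad \tilde\beta\,\frac{W'}W\le M\le\tilde\beta^{p}.\tag{5}
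$$

*Then, uniformly in this region and for either sign of the dispersion,*

$$
D=(1+o(1))\,\frac{4\pi}{3}\,\frac{\tilde\gamma^2}{\tilde\beta}\,\log\frac{\tilde\beta}{1+\tilde\gamma^2}.\tag{6}
$$

The lower bound on $M$ makes the frame longer than the dispersive spreading across the noise band. It is equivalent to $hb'\le1$.

We assume (5) from now on. We write $\ell=\log\tilde\beta$ and $\langle x\rangle=1+|x|$. The notation $P\lesssim P'$ means $P\le C\ell^CP'$, and $\asymp$ means equality up to constant factors. Constants may depend on $\kappa$, $p$ and the order of the expansion. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$.

## III. Perturbative expansion at large dispersion

Let $\sum_j\varepsilon^j\Phi_j(z,X)$ be the Taylor series of $\Phi$ in $\varepsilon$. The following bound is proved in Supplement I.

**Proposition 1.** *For each fixed $j\ge1$, uniformly in $k$ and $z\in[0,1]$,*

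$$
\mathbb E|\Phi_{j,k}|^2+\mathbb E|\nabla\Phi_{j,k}|^2\lesssim1 .
$$

*The gradient is taken in all directions of $\mathcal H$. The same bound, with $b'^2$ on the right, holds for $\partial_z\Phi_{j,k}$.*

We now pass from the series to the exact Jacobian matrix. Put $A=\varepsilon\nabla\Phi_1$.

**Proposition 2.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim M^{-12}$ on which $\sup_z\|S\|\le4M^8$, and*

$$
\mathbb E\,1_{\mathcal E}\int_0^1\|S-1-A\|_2^2\,dz=o(M\varepsilon^2).\tag{7}
$$

*Proof.* Fix $N=N(\kappa,p)$ such that $\varepsilon^N\le M^{-125}$. Let $\mathcal E$ be the event that $|\Phi_j|$ and $\|\nabla\Phi_j\|$ are at most $M^8$ for all $j\le N$ and all $z$. We have $b'\le M$ and $M'\le M^2$. By the bound on the $z$-derivatives, the suprema over $z$ have mean square $\lesssim M^4$. Chebyshev's inequality gives the probability of $\mathcal E^c$.

On $\mathcal E$, both $\Psi=\sum_{j\le N}\varepsilon^j\Phi_j$ and $\Sigma=\nabla\Psi$ have norm at most $2M^8$. The trilinear form in $\mathcal N$ has norm at most $b'$. Hence $\Psi$ satisfies the noiseless equation, and $\Sigma$ its linearization at $\Psi$, with errors $O(M^{-100})$.

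Suppose that $R'=\mathcal AR$, $R(0)=1$, is a symplectic evolution and that $\|\Sigma'-\mathcal A\Sigma\|\le\Delta\le M^{-9}$. We have $\|R^{-1}\|=\|R\|$ and

$$
R^{-1}\Sigma=1+\int_0^zR^{-1}(\Sigma'-\mathcal A\Sigma)\,dz'.
$$

As long as $\|R\|\le5M^8$, the integral has norm below $1/2$, so that $\|R\|\le2\|\Sigma\|$. By continuity,

$$
\|R\|\le4M^8,\qquad \|R-\Sigma\|\le16M^{16}\Delta\qquad(0\le z\le1).\tag{8}
$$

Apply (8) first with $\mathcal A=\varepsilon\nabla\mathcal N(z,\Psi)$. For $e=\Phi-\Psi$, as long as $|e|\le1$, Duhamel's formula gives

$$
|e(z)|\le CM^{16}\int_0^z(M^{-100}+M^9|e|^2)\,dz'.
$$

Thus $|e|\le CM^{-84}$ on $[0,1]$. We may now apply (8) with $\mathcal A=\varepsilon\nabla\mathcal N(z,\Phi)$ and $\Delta=CM^{-67}$. This gives $\|S\|\le4M^8$ and $\|S-\Sigma\|\le CM^{-51}$.

By Proposition 1, the left side of (7) is therefore $\lesssim M'\varepsilon^4+M^{-100}$. This suffices, since $M'\varepsilon^2\le M\tilde\beta^{-\kappa}$ and $\varepsilon^2\ge M^{-3}$. ∎

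## IV. Nonlinear correction

The matrix $A$ is small on average but need not be small in operator norm, so we cannot simply expand the logarithm in (3). We shall remove its large part by passing to a subspace of small codimension.

### A. Expansion of the determinant

Let $\mathcal V\subset\mathcal H$ be a complex subspace with orthogonal projection $\Pi$. A matrix function of $z$ defines an operator $\mathcal V\to L^2([0,1];\mathcal H)$, which we write in bold.

**Lemma 1.** *Let $S(z)$ be symplectic and $\mathbf S=\mathbf 1+\mathbf Q+\mathbf E$. Suppose that $Q=Q_++Q_-$, where $Q_+(z)$ is complex linear and antisymmetric, and $Q_-(z)$ is antilinear and symmetric. Put $\alpha=\|\mathbf Q\|$, $\widehat Q=\int_0^1Q_-dz$ and*

$$
q(\mathcal V)=2\int_0^1\|Q_-\Pi\|_2^2\,dz-2\|\Pi\widehat Q\Pi\|_2^2 .
$$

*Then $|\log\det\mathbf S^T\mathbf S-q(\mathcal V)|\le C\rho$, where $C$ is an absolute constant and*

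$$
\rho=\alpha\|\mathbf Q\|_2^2+\|\mathbf Q\|_2\|\mathbf E\|_2+\|\mathbf E\|_2^2 .
$$

*Proof.* Let $s_i=1+d_i$ be the singular values of $\mathbf S$, and let $\chi(s)=s^2-1-2\log s$. Then

$$
\log\det\mathbf S^T\mathbf S=\sum(s_i^2-1)-\sum\chi(s_i).
$$

Multiply the identity $\mathbf S^TJ\mathbf S=J$ by $J^T$ and take the trace. For the linear and antilinear parts of $\mathbf S$ this gives $\|\mathbf S_+\|_2^2-\|\mathbf S_-\|_2^2=\dim_{\mathbb R}\mathcal V$. The first sum therefore equals $2\|\mathbf S_-\|_2^2=2\|\mathbf Q_-\|_2^2+O(\rho)$.

The same identity gives $|v|^2\le|\mathbf Sv|\,|\mathbf SJv|$. By the minimax principle, the $i$th smallest and the $i$th largest singular values have product at least 1. So the terms with $s_i<1/2$ are controlled by those with $s_i>2$, and

$$
\Big|\sum\chi(s_i)-2\sum d_i^2\Big|\le C\sum\min(d_i^2,|d_i|^3).\tag{9}
$$

Let $1+d_i'$ be the singular values of $\mathbf 1+\mathbf Q$, so that $|d_i'|\le\alpha$. Mirsky's inequality [13] bounds the Euclidean distance between ordered singular values by the Hilbert–Schmidt distance between the operators. Thus $|d-d'|\le\|\mathbf E\|_2$ and $|d'|\le\|\mathbf Q\|_2$. It follows that (9) is $O(\rho)$ and that $|d|^2=|d'|^2+O(\rho)$.

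Finally, the numbers $2d_i'+d_i'^2$ are the eigenvalues of $2\Pi\widehat Q\Pi+\mathbf Q^T\mathbf Q$. Hence $|d'|$ differs from $\|\Pi\widehat Q\Pi\|_2$ by at most $\alpha\|\mathbf Q\|_2$. Both quantities are at most $\|\mathbf Q\|_2$, so their squares differ by $O(\rho)$. ∎

### B. Three ranges of the frequency transfer

With $a(z,\theta)=\int_0^ze^{i\theta z'}dz'=O(\langle\theta\rangle^{-1})$, we have

$$
(Av)_k=i\varepsilon h\sum_{u,w}a(z,-2uw)\Big[2\big(X_{k+w}\bar X_{k+u+w}-n_{k+w}1_{u=0}\big)v_{k+u}+X_{k+u}X_{k+w}\bar v_{k+u+w}\Big].\tag{10}
$$

By the *transfer* we mean $|w|$ in the first term and $\min(|u|,|w|)$ in the second. Fix $0<\sigma<\kappa/4$ and put

$$
\delta=\max(\varepsilon,1/b),\qquad\delta_\pm=\delta\tilde\beta^{\pm\sigma}.
$$

We split $A=Q+A^{mid}+A^{lo}$ as follows.

- $Q$ contains the transfers above $\delta_+$.
- $A^{lo}$ contains the transfers up to $\delta_-$ if $\delta_->1/b$. Otherwise $A^{lo}=0$.
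- $A^{mid}$ is the rest.

The first term of $Q$ is anti-Hermitian and the second has a symmetric matrix, as Lemma 1 requires.

By Wick's theorem, each part has mean square Hilbert–Schmidt norm at most $CM\varepsilon^2h^2\sum\langle uw\rangle^{-2}$, summed over its range. At fixed transfer $m>0$, the sum over the other variable, multiplied by $h$, is at most $C/m$. For $m\le1$ it is also at most $Cb$, because both Gaussian factors lie in the signal band. Therefore

$$
\mathbb E\|Q\|_2^2\le CM\varepsilon^2\ell,\qquad \mathbb E\|A^{mid}\|_2^2\le CM\varepsilon^2(1+\sigma\ell).\tag{11}
$$

We shall repeatedly use the bounds

$$
\begin{gathered}
h\sum_u\langle cu+r\rangle^{-1}\lesssim|c|^{-1},\qquad h^2\sum_{u,w}\langle2uw+r\rangle^{-1}\lesssim1,\\
h\sum_u\langle2u^2+r\rangle^{-1}\lesssim\langle r\rangle^{-1/2},\qquad h\sum_u\langle2u^2+r\rangle^{-1/2}\lesssim1.
\end{gathered}\tag{12}
$$

Here $u,w\in\frac h2\mathbb Z$ are $O(b')$, $0<|c|\le Cb'$, and $|r|\le Cb'^2$. Each single sum is piecewise monotone, so it differs from a constant multiple of its integral by $O(h)=O(1/b')$. The double sum follows from the first bound.

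*Large transfers.* We use the matrix Khintchine inequality for Gaussian chaos [14] in the following form. Let $\Xi_{kk'}=\sum_{l,l'}T_{kk'll'}\,{:}Z_lZ'_{l'}{:}$, where each of $Z,Z'$ is $X$ or $\bar X$ and the colons subtract the mean. Then $\mathbb E\|\Xi\|^2$ is at most $C\log^2M'$ times the largest squared norm of the four matrices obtained from $T$ by attaching each of $l,l'$ to the row or to the column index.

Apply this to each term of $Q$. If $l$ and $l'$ are on the same side, the norm is $\lesssim\varepsilon$ by the double sum in (12). Otherwise the matrix splits into blocks. In each block either the sum of two frequencies is fixed, or a difference exceeding $\delta_+$ is fixed. Schur's test and (12) bound the norms by $\lesssim\varepsilon$ and $\lesssim\varepsilon/\delta_+$, respectively. Thus

$$
\mathbb E\int_0^1\|Q\|^2dz\lesssim\tilde\beta^{-2\sigma}.\tag{13}
$$

*Small transfers.* Suppose that $\delta_->1/b$, so that $\delta=\varepsilon$. Set aside the subtracted mean in (10), and the terms with both $|u|,|w|\le\delta_-$ that are counted twice when we symmetrize the second term. Their mean square norm is $O(M\varepsilon^2\delta_-^2)$. The rest of $A^{lo}v$ depends on $v$ only through the sums

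$$
\sum_la\big(z,-2(l-l_0)w\big)\bar X_{l+w}v_l,\qquad|w|\le\delta_-,
$$

and their conjugates.

Divide $|l|\le b$ into at most $Cb\delta_-$ intervals of length at most $1/\delta_-$. Let $\mathcal V$ consist of the vectors $v$ such that $\sum l^r\bar X_{l+w}v_l=0$ on every interval, for all $|w|\le\delta_-$ and all integers $0\le r<\lceil\ell\rceil$. This is a complex subspace independent of $z$, and

$$
\operatorname{codim}\mathcal V\le C\,b\delta_-\frac{\delta_-}{h}\,\ell=CM\varepsilon^2\tilde\beta^{-2\sigma}\ell.\tag{14}
$$

The $r$th derivative in $l$ of the factor $a$ is at most $(2\delta_-)^r$. On each interval its Taylor remainder is therefore at most $2^{\lceil\ell\rceil}/\lceil\ell\rceil!$, which is smaller than any power of $1/M$. So the restriction of $A^{lo}$ to $\mathcal V$ has mean square Hilbert–Schmidt norm $o(M\varepsilon^2)$. If $A^{lo}=0$, we take $\mathcal V=\mathcal H$.

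### C. Proof of the theorem

The difference of logarithms in (3) is the logarithm of the determinant of a $2M\times2M$ Schur complement. By Gronwall's inequality its modulus is at most $CM^2(1+|X|^2)$. The event $\mathcal E^c$ thus contributes $\lesssim M^{-4}$ to $D$, which is $o(\varepsilon^2)$.

On $\mathcal E$, the eigenvalues of $G$ have logarithms $O(\ell)$. By interlacing and (14), compressing $G$ to $\mathcal V$ and $G_2$ to $\mathcal V\cap\mathcal H_2$ changes $D$ by $o(\varepsilon^2)$.

Apply Lemma 1 on these two subspaces. We have $\mathbb E\|\mathbf Q\|_2^4\le C(M\varepsilon^2\ell)^2$ by (11) and the equivalence of moments of quadratic Gaussian polynomials. Hence (7), (11), (13) and the Cauchy–Schwarz inequality give

$$
\mathbb E\,1_{\mathcal E}\rho\le(C\sqrt\sigma+o(1))M\varepsilon^2\ell.
$$

In the quadratic expressions $q$ we may restore the full subspaces, by (13) and (14). We may also restore the event $\mathcal E^c$. We obtain

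$$
D=\frac1{2M}\mathbb E[q(\mathcal H)-q(\mathcal H_2)]+\big(O(\sqrt\sigma)+o(1)\big)\varepsilon^2\ell .
$$

By Wick's theorem the main term equals

$$
\frac{4\varepsilon^2h^2}{M}\sum_k\sum_{|u|,|w|>\delta_+}n_{k+u}n_{k+w}\Big[n_{k+u+w}\int_0^1|a|^2dz-\max(n_k,n_{k+u+w})\Big|\int_0^1a\,dz\Big|^2\Big].\tag{15}
$$

When all four frequencies lie in the signal band, the bracket equals $F(2uw)$, where

$$
F(\theta)=\int_0^1|a|^2dz-\Big|\int_0^1a\,dz\Big|^2=\frac{\theta^2-4\sin^2(\theta/2)}{\theta^4}.
$$

Plancherel's theorem gives $\int_{\mathbb R} F\,d\theta=\pi-2\pi/3=\pi/3$. The sum over $k$ in (15), divided by $M$, is

$$
F(2uw)+O\Big(\langle uw\rangle^{-2}\min\Big(1,\frac{|u|+|w|}{b}\Big)\Big).
$$

By symmetry we take $|w|\le|u|$ and double the result. At fixed $w$ we have $h\sum_{|u|\ge|w|}\langle uw\rangle^{-2}\le C/(|w|\langle w^2\rangle)$. So the range $|w|>\tilde\beta^{-\sigma}$ contributes $O(\varepsilon^2(1+\sigma\ell))$.

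In the range $\delta_+<|w|\le\tilde\beta^{-\sigma}$ we have $h|w|\to0$, $w^2\to0$ and $b|w|\to\infty$. The sum over $u$, multiplied by $h$, is then a Riemann sum equal to $(1+o(1))\pi/(6|w|)$. Summing over both signs of $w$ gives

$$
D=\frac{8\pi}3\varepsilon^2\log\frac1\delta+\big(O(\sqrt\sigma)+o(1)\big)\varepsilon^2\ell .
$$

Since $\log(1/\delta)\ge\kappa\ell$ and $\sigma$ is arbitrary, this proves (6). ∎

### D. Applicability region of the first correction

For $\tilde\gamma\le1$, Eq. (6) has the form of Eq. (1), with $4\pi/3$ in place of $16\pi/3$. The kernel $F$ agrees with that of Ref. [6] up to normalization. The factor of four comes from the continuum integral in its supplement. That integral has $\tilde\beta/4$ in the argument of the kernel, where the dispersion law $\beta\omega^2$ gives $\tilde\beta$.

For $\tilde\gamma=\tilde\beta^a$ with fixed $0<a<1/2$, the theorem gives

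$$
\frac{D(\tilde\gamma,\tilde\beta)}{\tilde\gamma^2D(1,\tilde\beta)}\longrightarrow1-2a .
$$

Consequently, no function $c(\tilde\beta)$ satisfies $D=c(\tilde\beta)\tilde\gamma^2+O\big((\tilde\gamma^2\log\tilde\beta/\tilde\beta)^2\big)$ in the region (5). Within that region, the quadratic law valid at $\tilde\gamma\le1$ remains asymptotically exact if and only if $\tilde\gamma\le\tilde\beta^{o(1)}$.

## V. Conclusion

Under the conditions (5) we have found the large-SNR loss of mutual information for the flat Gaussian input, with matching upper and lower bounds. Its leading term does not depend on the noise bandwidth or on the sign of the dispersion. It also gives the lower bound $\log\mathrm{SNR}-o(1)$ on the capacity per symbol in that region, with $\mathrm{SNR}\to\infty$ taken first.

The first correction fails because transfers below $\tilde\gamma/\tilde\beta^{1/2}$ act on very few directions. Second-order perturbation theory counts the squared stretching of these directions, while the mutual information counts only its logarithm.

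We have not treated the endpoint $\tilde\gamma\sim\tilde\beta^{1/2}$, the limit $T\to\infty$ at fixed dispersion, finite SNR, or optimization over the input.

---

# Supplementary Materials

## I. Proof of Proposition 1

### A. Wick symbols and vertices

The *symbol* of a polynomial $P$ on $\mathcal H$ is $f(y)=\mathbb EP(X+y)=\sum f_{\mu\mu'}y^\mu\bar y^{\mu'}$. Put $\|f\|_*^2=\sum\mu!\,\mu'!\,|f_{\mu\mu'}|^2$. The $f_{\mu\mu'}$ are the coefficients of $P$ in Wick monomials, and taking symbols commutes with differentiation. Orthogonality of the Wick monomials gives

$$
\mathbb E|P|^2+\mathbb E|\nabla P|^2\le C(1+\deg f)\|f\|_*^2 .
$$

It therefore suffices to bound the symbol of $\Phi_{j,k}$.

On symbols, multiplication by $x_k$ becomes $y_k+n_k\bar\partial_k$. As a formal series in $\varepsilon$, the symbol of $e^{izk^2}\Phi_k$ is $e^{z(iH_0+\varepsilon\mathcal L)}y_k$, where $H_0=\sum k^2(y_k\partial_k-\bar y_k\bar\partial_k)$ and

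$$
\mathcal L=ih\sum_{k_1+k_2=k_3+k_4}{:}(y_1+n_1\bar\partial_1)(y_2+n_2\bar\partial_2)(\bar y_3+n_3\partial_3){:}\,\partial_4\;-\;(y\leftrightarrow\bar y).
$$

The colons put derivatives on the right. The omitted contractions cancel the term $-2ibx_k$ in $\mathcal N$.

We call derivatives *inputs* and multiplications *outputs*. Their *sign* distinguishes $y$ from $\bar y$. At each vertex put

$$
u=k_1-k_4,\quad w=k_2-k_4,\quad m=\min(|u|,|w|),\quad\theta=k_1^2+k_2^2-k_3^2-k_4^2=-2uw .
$$

Expanding $\mathcal L$ gives five kinds of vertices. The last column defines a weight used below.

| Vertex | Inputs → outputs | Coefficient of $h$ | $\phi$ |
|---|---|---|---|
| fork | 1 → 3 | $O(1)$ | $\langle\theta\rangle$ |
| join | 3 → 1 | $O(1)$ | $1$ |
| direct | 2 → 2, equal signs | $O(1)$ | $\langle m\rangle$ |
| exchange | 2 → 2, $y_1\bar y_3\bar\partial_2\partial_4$ | $2i(n_2-n_4)$ | $1+\lvert\theta\rvert/\langle w\rangle$ |
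| sink | 4 → 0, $\bar\partial_1\bar\partial_2\partial_3\partial_4$ | $ic/2$ | $\langle m\rangle$ |

Here $c=n_1n_2(n_3+n_4)-n_3n_4(n_1+n_2)$. It vanishes if $(n_1,n_2)$ equals $(n_4,n_3)$ or $(n_3,n_4)$. So one input of every sink lies within $m$ of a band edge $\pm b/2$. Likewise, the inputs of an exchange lie within $|w|$ of an edge. We call these inputs *pinned*.

### B. Normal form and diagrams

Put

$$
K=\frac h2\sum_{|\theta|>1}\frac c\theta\,\bar\partial_1\bar\partial_2\partial_3\partial_4 .
$$

Then $[iH_0,K]$ is the sum of the sinks with $|\theta|>1$. Let $\mathcal L'=\mathcal L-[iH_0,K]$. Since $K$ commutes with all sinks and $Ky_k=0$,

$$
e^{z(iH_0+\varepsilon\mathcal L)}y_k=e^{-\varepsilon K}\exp\!\big[z\big(iH_0+\varepsilon e^{\varepsilon K}\mathcal L'e^{-\varepsilon K}\big)\big]y_k.\tag{S1}
$$

Expand $e^{\varepsilon K}\mathcal L'e^{-\varepsilon K}$ in commutators. Each term is a *block*: a vertex $v$ of $\mathcal L'$ followed by at most three sinks from $K$, each of which absorbs at least one output of $v$.

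The blocks in which one sink absorbs all three outputs of a fork cancel. Indeed, their sum is the part of $[K,\mathcal L']$ of the form $\sum c_k\partial_k\bar\partial_k$. Such an operator is even under $y\leftrightarrow\bar y$. But $K$ is even and $\mathcal L'$ is odd, so this part is also odd and hence zero. We discard these blocks.

By the Dyson expansion of (S1), the symbol of $\Phi_{j,k}$ is a sum of boundedly many connected diagrams with $j$ vertices. Each consists of $r\ge1$ blocks, followed by sinks from $e^{-\varepsilon K}$. We order the vertices as they act. The *root* line has frequency $k$, and every other line starts as an output. A line either ends at a later vertex or is *external*.

A *flow* is an assignment of frequencies to lines with $k_1+k_2=k_3+k_4$ at each vertex. If lines are oriented according to their signs, this is Kirchhoff's law. Let there be $d$ external lines; $d$ is odd. At fixed root the flows have $N_1=j+(d-1)/2$ free parameters. At fixed external frequencies they have $N_2=j-(d-1)/2$.

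Let $\omega_i$ be the eigenvalue of $H_0$ after the $i$th block, with $\omega_0=k^2$. For a block with vertex $v$ and sinks $s$, the increment is $\Theta_i=\omega_i-\omega_{i-1}=\pm\theta_v+\sum_s\theta_s$. The integral over the positions of the blocks is

$$
\tau(z)=\int_{z>z_1>\dots>z_r>0}e^{i\sum\Theta_iz_i}=\frac{e^{z-i\omega_0z}}{2\pi}\int_{\mathbb R}\frac{e^{i\xi z}\,d\xi}{\prod_{i=0}^r(1+i(\xi-\omega_i))}.
$$

Use $\langle\Theta_i\rangle\le\langle\xi-\omega_{i-1}\rangle\langle\xi-\omega_i\rangle$. The remaining factor $\langle\xi-\omega_0\rangle^{-1/2}\langle\xi-\omega_r\rangle^{-1/2}$ has integral $O(\ell)$ over $|\xi|\le Cb'^2$. The original integral outside this range is $O(b'^{-2r})$. Thus $|\tau|\lesssim\prod\langle\Theta_i\rangle^{-1/2}$.

A diagram is therefore the sum over flows of $h^j\Omega$ times the monomial of its external lines, where

$$
|\Omega|^2\lesssim\prod_{\text{blocks}}\langle\Theta\rangle^{-1}\prod_{\text{sinks}}\langle\theta_s\rangle^{-2}.\tag{S2}
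$$

Differentiating $\tau$ removes the first integration and costs at most $\langle\Theta_1\rangle^{1/2}\le Cb'$ in this bound. So the assertion on $\partial_z\Phi_{j,k}$ follows from the same proof.

At each vertex, let $V$ be the least power of two that is at least $\max(1,|u|,|w|)$. Let $U$ be the least integer power of two that is at least $\max(m,1/V)$. Then

$$
h/2\le1/V\le U\le V,\qquad UV\asymp\langle\theta\rangle .
$$

A *cell* $\mathcal C$ of flows is specified by the numbers $U,V$, by which of $|u|,|w|$ is smaller at each vertex, and by the pinned inputs and their edges. There are $\lesssim1$ cells. On a cell, each $\phi_v$ is constant up to a bounded factor.

Since $N_1+N_2=2j$, the Cauchy–Schwarz inequality bounds the contribution $f_{\mathcal C}$ of a cell by

$$
\|f_{\mathcal C}\|_*^2\le d!\,\big(h^{N_1}\#\mathcal C\big)\,\sup_{\text{external}}\ h^{N_2}\sum_{\text{internal}}|\Omega|^2 .
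$$

Proposition 1 now follows from the next two lemmas.

### C. The volume of a cell

**Lemma 2.** $h^{N_1}\#\mathcal C\le C\prod_v\phi_v$.

*Proof.* Let $Z$ be the real vector space of flows with root frequency zero. We assign *sizes* to certain integer linear forms on $Z$. At each vertex, the smaller of $u,w$ has size $U$ and the other has size $V$. Call an exchange *narrow* if $w$ is its smaller form. The pinned frequency of a sink or of a narrow exchange has size $U$.

On $\mathcal C$, each form ranges over an interval of length at most $C$ times its size. Choose a basis among the forms greedily, in order of increasing size. Then $h^{N_1}\#\mathcal C$ is at most $C$ times the product of the sizes in the basis.

For $\lambda>0$, call a size *large* if it exceeds $e^\lambda$, and *tiny* if it is below $e^{-\lambda}$. Let $Z_\lambda$ be the common kernel of the forms that are not large. Let $r_\lambda$ be the rank of the tiny forms. The logarithm of the product of the basis sizes is

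$$
\int_0^\infty(\dim Z_\lambda-r_\lambda)\,d\lambda .
$$

Define integers $f_v$ as follows.

- For a fork, $f_v$ is the number of large sizes among $U,V$.
- For a join, $f_v=0$.
- For a narrow exchange, $f_v=1$ if $V$ is large, and $f_v=0$ otherwise.
- For every other vertex, $f_v=1$ if $U$ is large, and $f_v=0$ otherwise.

Let $\mathcal T$ be the set of forks and narrow exchanges with tiny $U$. In the four cases above, $\phi_v$ is comparable to $UV$, $1$, $V\min(1,U)$ and $\max(1,U)$, respectively. Hence

$$
\sum_v\log\phi_v=\int_0^\infty\Big(\sum_vf_v-|\mathcal T|\Big)d\lambda+O(1).
$$

It suffices to prove that, for every $\lambda$,

$$
\dim Z_\lambda-r_\lambda\le\sum_vf_v-|\mathcal T|.\tag{S3}
$$

Let $\widehat Z\supset Z_\lambda$ be the common kernel of those forms $u,w$ that are not large, with the pins ignored. Go through the vertices in order. Given the inputs, the outputs of a fork are determined by $u$ and $w$. Those of a direct vertex are determined by either form, and those of an exchange by $u$. The output of a join is already determined. Therefore

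$$
\dim\widehat Z\le\sum_{v\text{ not a sink}}f_v.\tag{S4}
$$

Split each vertex of $\mathcal T$ into two halves: the legs $\{1,4\}$ and $\{2,3\}$ if its tiny form is $u$, and the legs $\{2,4\}$ and $\{1,3\}$ if it is $w$. The tiny form vanishes exactly when Kirchhoff's law holds at both halves.

Call a component of the split diagram *closed* if it has no external line, and let there be $\nu$ closed components. Every vertex and every half has equally many entering and leaving oriented lines. So the component of the root is not closed.

The dimension of a flow space equals the number of non-root lines, minus the number of vertices, plus the number of closed components. The tiny forms of $\mathcal T$ thus have rank $|\mathcal T|-\nu$, and

$$
r_\lambda\ge|\mathcal T|-\nu.\tag{S5}
$$

A last vertex or half-vertex of a closed component has no outputs. It is therefore a sink or the input half of a narrow exchange in $\mathcal T$. So each closed component contains either a sink with $f_v=1$ or a pinned line whose size is not large. Let $\nu'$ count the components of the second kind. Then $\nu-\nu'\le\sum_{\text{sinks}}f_v$.

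For each of these $\nu'$ components, consider the flow equal to 1 on it and 0 elsewhere. All forms $u,w$ vanish on this flow, except possibly the larger forms of vertices in $\mathcal T$. Those forms are large, because $UV\ge1$. So these flows lie in $\widehat Z$. Because of the pins, they are linearly independent modulo $Z_\lambda$.

Hence $\dim Z_\lambda\le\dim\widehat Z-\nu'$. Together with (S4) and (S5), this gives (S3). ∎

### D. The sum over internal frequencies

**Lemma 3.** *At fixed external frequencies, $h^{N_2}\sum|\Omega|^2\prod_v\phi_v\lesssim1$.*

*Proof.* Choose the frequencies from the last vertex to the first. At each vertex the outputs are then known, and we sum over the inputs with a factor $h$ for each free variable.

By (S2), a sink carries the measure $d\mu_s=h^3\langle m\rangle\langle\theta_s\rangle^{-2}$ on its pinned configurations. Its class $(U,V)$ lies in boundedly many boxes with sides of order $U,U,V$. This class has mass at most $C\langle U\rangle/V\le C$, so $\mu_s$ has total mass $\lesssim1$. This settles the final sinks and the blocks consisting of a single sink.

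For every other block we must show, uniformly in its unabsorbed outputs, that

$$
\int\prod_sd\mu_s\ h^{p_v-1}\sum_{\text{inputs of }v}\frac{\phi_v}{\langle\Theta\rangle}\lesssim1,\tag{S6}
$$

where $p_v$ is the number of inputs of $v$. For a join this is the double sum in (12). In the other cases we use $|\theta_v|\le|\Theta|+\sum_s|\theta_s|$.

*Fork and exchange.* For a fork, $\phi_v/\langle\Theta\rangle\le1+\sum_s|\theta_s|/\langle\Theta\rangle$.

For an exchange, the outputs fix $w$, and at most $2|w|/h$ choices of inputs have $n_2\ne n_4$. The term 1 in $\phi_v$ contributes $\lesssim\min(|w|,1/|w|)$, by (12). The term $|\Theta|/\langle w\rangle$ contributes $O(1)$.

In both cases it remains to integrate $|\theta_s|/\langle\Theta\rangle$ for one sink $s$. The measure on the inputs of $v$ has bounded mass and depends only on the outputs of $v$. Fix the other sinks and the class $(U,V)$ of $s$. The measure $|\theta_s|d\mu_s$ has mass at most $CU\langle U\rangle$, so we may assume $U>2$. Then its density is at most $Ch^3/V$, and $|u_s|,|w_s|\ge U/2$. Its support is covered by $CV/U$ cubes of side $U$.

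Suppose first that $s$ has two inputs of opposite signs that do not come from $v$. Shift both by the same amount, keeping the other two fixed. This leaves $v$ unchanged and changes $\Theta$ linearly, with slope of modulus at least $U$. By (12), the sum of $h\langle\Theta\rangle^{-1}$ along such a line is $\lesssim1/U$. At most $CUV/h^2$ such lines meet the support. The total is $\lesssim V^{-1}\cdot UV\cdot U^{-1}=1$.

Otherwise $v$ is a fork, and $s$ absorbs its two outputs of equal sign. It does not absorb the third output $k_o$, since those blocks were discarded. Let $k_a,k_b$ be the other inputs of $s$. The absorbed frequencies cancel in $\Theta$, which becomes

$$
\Theta=\pm2(k_a-k_o)(k_b-k_o)+\text{const}.
$$

Given $k_a$ and $k_b$, the remaining variable takes at most $CU/h$ values. By (12), the total is $\lesssim U/V\le1$.

*Direct vertex.* Here $\phi_v\le C\langle\Theta\rangle^{1/2}+C\sum_s|\theta_s|^{1/2}$. Also $\Theta=\Theta_0\pm2t^2$, where $t$ is the half-difference of the inputs and $\Theta_0$ does not depend on $t$. The first term is handled by the last sum in (12).

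By the third sum in (12), it remains to integrate $|\theta_s|^{1/2}\langle\Theta_0\rangle^{-1/2}d\mu_s$ over one class $(U,V)$. The mass of $|\theta_s|^{1/2}d\mu_s$ is at most $C\langle U\rangle$, so again we may assume $U>2$.

Vary two inputs of $s$ that do not come from $v$, keeping the other two fixed. Along such a line, $\Theta_0$ is either linear with slope of modulus at least $U$, or of the form $\pm2t'^2+\text{const}$. In both cases the sum of $h\langle\Theta_0\rangle^{-1/2}$ over a segment of length $CU$ is $\lesssim1$. Summing over the $CV/U$ cubes gives

$$
\lesssim\frac{U}{(UV)^{3/2}}\cdot\frac VU\cdot U^2=\Big(\frac UV\Big)^{1/2}\le1 .
$$

This proves (S6), the lemma, and Proposition 1. ∎

## II. The limit of small noise

We prove Eq. (4). All parameters except $s=\mathrm{SNR}^{-1/2}\le1$ are fixed, and constants may depend on them. Write $\Phi=\Phi(1,\cdot)$ and put

$$
Z=\Phi^{-1}(Y),\qquad\zeta^s=\frac{Z-X}s,\qquad\xi^s=\frac{Y-\Phi(X)}s .
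$$

The drift in (2) is orthogonal to $x$, so all moments of $\varrho=\sup_z|x(z)|$ are bounded uniformly in $s$. Gronwall's inequality gives

$$
|\zeta^s|+|\xi^s|\le e^{C(1+\varrho^2)}\sup_z|B(z)|.
$$

It also gives the almost sure limits $\zeta^s\to\zeta=\int_0^1S^{-1}dB$ and $\xi^s\to S(1)\zeta$. Given $X$, the vector $\zeta$ is Gaussian with covariance

$$
\tfrac12\int_0^1(S^TS)^{-1}dz=\tfrac12J^TGJ.
$$

Denote components in $\mathcal H_1$ and $\mathcal H_2$ by subscripts. The Schur complement formula gives

$$
H[X]-H[\zeta_1|X,\zeta_2]=-MD.\tag{S7}
$$

A conditional entropy $H[P_s|P'_s]$ is upper semicontinuous under joint convergence in law, provided $\log(1+|P_s|)$ is uniformly integrable. This is the lower semicontinuity of relative entropy, applied with the product of a Cauchy law and the law of $P'_s$. The bounds above supply the uniform integrability.

For the lower bound we use

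$$
I+2M\log s=H[X]-H[\zeta_1^s|Z_1,\zeta_2^s].
$$

By (S7), the lower limit is at least $-MD$.

For the upper bound we use that $\Phi$ preserves volume:

$$
I+2M\log s=H[Z_1,\zeta_2^s]-H[\xi^s|X].
$$

The upper limit of the first term is at most $H[X,\zeta_2]$. It remains to show that $\liminf H[\xi^s|X]\ge H[\zeta|X]$.

Let $\Gamma$ be an independent standard Gaussian vector and $0<r\le1$. The process $x(z)+srz\Gamma$ solves (2) with an adapted drift added to $B$. The mean energy of this drift is at most $Cr^2$, uniformly in $s$. The relative entropy of a Brownian motion with an adapted drift, with respect to Wiener measure, is at most a constant times that energy [15]. Hence

$$
H[\xi^s+r\Gamma|X]-H[\xi^s|X]=I(\Gamma;\xi^s+r\Gamma|X)\le Cr^2 .
$$

On the other hand, $H[\xi^s+r\Gamma|X]=I(\xi^s;\xi^s+r\Gamma|X)+H[r\Gamma]$. By the lower semicontinuity of mutual information and Fatou's lemma, its lower limit is at least $H[S(1)\zeta+r\Gamma|X]\ge H[\zeta|X]$. Letting $r\to0$ completes the proof. ∎
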